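\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}

\begin{document}

\title{A Short Proof of the Error Bound\\ for the Weak Super Greedy Algorithm\thanks{\it Math Subject Classifications. primary: 41A65; secondary: 41A25, 41A46.}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu and Temlyakov showed that, for an incoherent dictionary, a greedy algorithm taking $s$ elements per step gains a factor $s^{-1/2}$ over the worst-case error of a Weak Greedy Algorithm. We give a short self-contained proof of their theorem. One variance computation replaces their identification of the large coefficients and their block decomposition of the small ones. The proof also improves the factor $t^{-1}$, where $t$ is the weakness parameter, to the best possible power $t^{-1/2}$.
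\end{abstract}

\noindent{\bf Keywords:} super greedy algorithm, coherence, rate of convergence, Maurey's method

\section{Introduction. Error of the Weak Super Greedy Algorithm}

This note returns to the main theorem of Liu and Temlyakov \cite[Theorem 1.1]{LT}. That theorem concerns a {\it super greedy} algorithm, one which selects a whole batch of dictionary elements at each iteration. Our aim is a simpler proof. Background on greedy approximation can be found in the survey \cite{T2}.

We begin by fixing notation. Throughout, $H$ is a real Hilbert space and $\D$ is a dictionary in $H$, that is, a set of unit vectors with dense linear span. Its coherence parameter is
$$
M(\D):=\sup\{|\ip{g}{g'}|:\ g,g'\in\D,\ g\ne g'\}.
$$
The Weak Super Greedy Algorithm depends on a batch size $s\in\mathbb N$ and a weakness parameter $t\in(0,1]$.

\medskip
{\bf WSGA($s,t$).} Put $f_0:=f$. For $m=1,2,\dots$ do the following.
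\begin{itemize}
\item[(1)] Select a set $\Phi_m$ of $s$ distinct elements of $\D$ such that
\begin{equation}\label{greedy}
|\ip{f_{m-1}}{\varphi}|\ge t\,|\ip{f_{m-1}}{g}|
\quad\text{for all }\varphi\in\Phi_m,\ g\in\D\setminus\Phi_m.
\end{equation}
\item[(2)] Let $p_m$ be the orthogonal projection of $f_{m-1}$ onto $\spn\Phi_m$, and put $f_m:=f_{m-1}-p_m$.
\item[(3)] Put $G^{s,t}_m(f,\D):=p_1+\dots+p_m=f-f_m$.
\end{itemize}
The case $t=1$ is the Super Greedy Algorithm SGA($s$). The case $s=1$ is the Weak Greedy Algorithm WGA($t$).

Let $\A_1^0(\D,B)$ consist of the finite sums $\sum c_kg_k$ with $g_k\in\D$ and $\sum|c_k|\le B$, and let $\A_1(\D,B)$ be its closure in $H$. We write $A_1(\D):=\A_1(\D,1)$ and $|f|_{\A_1(\D)}:=\inf\{B: f\in\A_1(\D,B)\}$. The worst-case error of the WGA($t$) is
$$
\gamma(m,t):=\sup\frac{\|f-G^{1,t}_m(f,\D)\|}{|f|_{\A_1(\D)}}.
$$
Here the supremum runs over all dictionaries in real Hilbert spaces, all $f$ with $0<|f|_{\A_1(\D)}<\infty$, and all runs of the algorithm. In particular, $\gamma(0,t)=1$.

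\begin{thm}\label{main}
Suppose that $M:=M(\D)$ satisfies $Ms\le 1/2$, and put $r:=\big(\frac{1-Ms}{1+Ms}\big)^{1/2}$. For every $f\in A_1(\D)$, every run of the WSGA($s,t$) and every $m\ge1$,
$$
\|f-G^{s,t}_m(f,\D)\|\le \sqrt{19}\;t^{-1/2}s^{-1/2}\,\gamma(m-1,rt).
$$
\end{thm}

Theorem 1.1 of \cite{LT} is this statement with $Ct^{-1}$, for an absolute constant $C$, in place of $\sqrt{19}\,t^{-1/2}$. It follows because $t\le1$. Our proof stays inside the given space $H$, so it also applies if $H$ is kept fixed in the definition of $\gamma$.

For the SGA($s$) the bound is stated in \cite{LT} with the index $m$ instead of $m-1$. The shift costs at most a factor of two.

\begin{cor}\label{cor}
Under the assumptions of Theorem \ref{main}, the SGA($s$) satisfies
$$
\|f-G^{s,1}_m(f,\D)\|\le 9\,s^{-1/2}\gamma(m,r).
$$
\end{cor}

Explicit rates come from Temlyakov's estimate \cite{T1}
$$
\gamma(m,t)\le(1+mt^2)^{-t/(2(2+t))},
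$$
which is not used in our proofs. See \cite{KS} and \cite{ST} for more recent work on the algorithms with $s=1$.

The following example shows that the factor $(ts)^{-1/2}$ in Theorem \ref{main} has the right order when $ts\ge1$. Let $\D=\{e_i\}_{i\ge1}$ be an orthonormal basis, let $n:=\lfloor ts\rfloor\ge ts/2$, and take
$$
f:=\frac1{2s}\sum_{i=1}^se_i+\frac1{2ts}\sum_{i=s+1}^{s+n}e_i\in A_1(\D).
$$
The choice $\Phi_1=\{e_1,\dots,e_s\}$ satisfies (\ref{greedy}) and leaves the error
$$
\|f_1\|=\frac{\sqrt n}{2ts}\ge(8ts)^{-1/2}\gamma(0,rt).
$$

\section{Dictionary of $s$-Term Combinations}

Let $\D^s$ be the set of unit vectors that are linear combinations of at most $s$ elements of $\D$. It contains $\D$, so it is a dictionary. Liu and Temlyakov observed that the WSGA($s,t$) is a WGA($rt$) with respect to $\D^s$. We keep this reduction, and we prove it in Section 3 by a condensed form of their argument.

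The main work is to bound $|f_1|_{\A_1(\D^s)}$, and here the two proofs differ. In \cite{LT}, the element $f$ is replaced by a series with decreasing coefficients, and a threshold is chosen. All terms above the threshold are shown to be selected at the first iteration. The tail is then cut into blocks of length $s$, each block is estimated by its predecessor, and the bound is carried through the first projection. We need none of these steps. By the next lemma it suffices to bound $\|f_1\|$ and $|f_1|_{\A_1(\D)}$, and both bounds come directly from the normal equations for $p_1$.

\begin{lem}\label{sample}
Let $\D$ be any dictionary and let $B>0$. For every $h\in\A_1(\D,B)$,
$$
|h|_{\A_1(\D^s)}\le R(h):=\big(\|h\|^2+B^2/s\big)^{1/2}.
$$
\end{lem}

\begin{proof}
First let $h=\sum c_kg_k$ be a finite sum with $g_k\in\D$ and $\sum|c_k|\le B$. Let the random vector $X$ equal $B\sign(c_k)g_k$ with probability $|c_k|/B$, and $0$ with the remaining probability. The average $Y$ of $s$ independent copies of $X$ satisfies
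$$
\E Y=h,\qquad \E\|Y\|^2=\|h\|^2+\frac{\E\|X\|^2-\|h\|^2}{s}\le R(h)^2.
$$
Each of the finitely many values $y$ of $Y$ is $\|y\|$ times an element of $\D^s$. So the identity $h=\E Y$ is an expansion of $h$ in $\D^s$ whose coefficients are nonnegative and add up to $\E\|Y\|\le R(h)$.

A general $h$ is a limit of such sums $h_n$. The elements $h_nR(h)/R(h_n)$ belong to $\A_1^0(\D^s,R(h))$ and also converge to $h$.
\end{proof}

The sampling argument is Maurey's \cite{P}; we average over all samples instead of picking a good one. The closest statement to Lemma \ref{sample} that we know is due to Rudelson and Zhou \cite[Lemma 2.5]{RZ}. They use Maurey's method and duality to place vectors in a multiple of the convex hull of normalized sparse combinations. For an orthonormal basis the lemma is known up to an absolute factor; see \cite[Lemma 3.1]{PV} and \cite[Section 3]{AFS}.

The other tools are standard, and they are proved where they are used. For the diagonal dominance estimate leading to (\ref{l1}), compare \cite{Tr}. The argument in (\ref{l2}) is familiar from the Orthogonal Greedy Algorithm \cite{DT}. For (\ref{gram}), see \cite[Lemma 2.1]{DET}.

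\section{Proofs}

\noindent{\bf Proof of Theorem \ref{main}.}
{\it The first iteration.} Write $\Phi_1=\{\varphi_1,\dots,\varphi_s\}$. For $f\in A_1(\D)$ and any $h\in H$ we have
\begin{equation}\label{convex}
\sum_{i=1}^s|\ip{f}{\varphi_i}|\le 1+Ms\le\frac32,
\qquad
|\ip{f}{h}|\le\sup_{g\in\D}|\ip{g}{h}|.
\end{equation}
Indeed, both estimates hold for $f\in\pm\D$, and they pass to the closed convex hull $A_1(\D)$.

Let $p_1=\sum_ia_i\varphi_i$ and $a:=\sum_i|a_i|$. The normal equations $\ip{p_1}{\varphi_i}=\ip{f}{\varphi_i}$ give $|a_i|\le|\ip{f}{\varphi_i}|+Ma$. Summing over $i$, we find $a\le 3/2+a/2$. Hence $a\le3$, and
\begin{equation}\label{l1}
f_1=f-p_1\in\A_1(\D,4).
\end{equation}
If $g\in\Phi_1$, then $\ip{f_1}{g}=0$. If $g\in\D\setminus\Phi_1$, then by (\ref{greedy}) and (\ref{convex})
$$
|\ip{f_1}{g}|\le|\ip{f}{g}|+Ma
\le\frac1t\min_i|\ip{f}{\varphi_i}|+3M
\le\frac3{2ts}+\frac3{2s}\le\frac3{ts}.
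$$
Since $f_1\perp p_1$, the second estimate in (\ref{convex}) now gives
\begin{equation}\label{l2}
\|f_1\|^2=\ip{f}{f_1}\le\frac3{ts}.
\end{equation}
By (\ref{l1}), (\ref{l2}) and Lemma \ref{sample},
\begin{equation}\label{key}
|f_1|_{\A_1(\D^s)}^2\le\frac3{ts}+\frac{16}s\le\frac{19}{ts}.
\end{equation}

{\it The later iterations.} For $S\subset\D$ with $|S|\le s$, expanding the square gives
\begin{equation}\label{gram}
\bigg|\Big\|\sum_{g\in S}c_gg\Big\|^2-\sum_{g\in S}c_g^2\bigg|
\le M\Big(\sum_{g\in S}|c_g|\Big)^2\le Ms\sum_{g\in S}c_g^2.
\end{equation}
Fix $k\ge2$ and put $\sigma(S):=\big(\sum_{g\in S}\ip{f_{k-1}}{g}^2\big)^{1/2}$. For any $\psi=\sum_{g\in S}c_gg\in\D^s$, where $|S|\le s$, we claim that
\begin{equation}\label{chain}
\sqrt{1-Ms}\;|\ip{f_{k-1}}{\psi}|\le\sigma(S)\le t^{-1}\sigma(\Phi_k)\le t^{-1}\sqrt{1+Ms}\;\|p_k\|.
\end{equation}
The first inequality is Cauchy--Schwarz, since $(1-Ms)\sum c_g^2\le1$ by (\ref{gram}). For the second, match the elements of $S\setminus\Phi_k$ with distinct elements of $\Phi_k\setminus S$ and apply (\ref{greedy}). For the third, put $w:=\sum_{g\in\Phi_k}\ip{f_{k-1}}{g}g$. By (\ref{gram}),
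$$
\sigma(\Phi_k)^2=\ip{f_{k-1}}{w}=\ip{p_k}{w}\le\|p_k\|\sqrt{1+Ms}\;\sigma(\Phi_k).
$$

Write $p_k=\|p_k\|\psi_k$ with a unit vector $\psi_k\in\spn\Phi_k$. Then $\psi_k\in\D^s$ and $f_k=f_{k-1}-\ip{f_{k-1}}{\psi_k}\psi_k$, while (\ref{chain}) says that
$$
\ip{f_{k-1}}{\psi_k}=\|p_k\|\ge rt\sup_{\psi\in\D^s}|\ip{f_{k-1}}{\psi}|.
$$
Thus $f_m$ arises from $f_1$ by $m-1$ iterations of the WGA($rt$) with respect to $\D^s$. Therefore $\|f_m\|\le|f_1|_{\A_1(\D^s)}\,\gamma(m-1,rt)$, and the theorem follows from (\ref{key}). \hfill$\Box$

\bigskip
\noindent{\bf Proof of Corollary \ref{cor}.}
Since $2\sqrt{19}<9$, it suffices to show that $\gamma(m-1,r)\le2\gamma(m,r)$. Consider $m-1$ iterations of the WGA($r$) for a dictionary $\D'$ and an element $h$ with $|h|_{\A_1(\D')}=1$, ending with the residual $h_{m-1}$. Enlarge the space and the dictionary by a unit vector $e$ orthogonal to $\D'$. For $g\in\D'$ we have
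$$
|\ip{h+e}{g}|\le\|h\|\le1=\ip{h+e}{e}.
$$
So the WGA($r$) applied to $h+e$ may select $e$ first, which leaves the residual $h$. It may then repeat the given run, whose residuals are all orthogonal to $e$. As $|h+e|_{\A_1(\D'\cup\{e\})}\le2$, we get $\|h_{m-1}\|\le2\gamma(m,r)$. Taking the supremum over $\D'$, $h$ and all runs gives the claim. \hfill$\Box$

\end{document}
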